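# What continuous hedging is worth under proportional transaction costs and model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time market with constant, strictly positive proportional transaction costs. The drift and covariance of the log-prices are only known to lie in a compact convex set of nondegenerate values. Keeping the costs fixed, we study how the exponential indifference price of a cash-settled Lipschitz claim, monitored at finitely many dates, approaches its superhedging price as the risk aversion $\gamma$ grows. For one stock with relative half-spread $\lambda$ and maximal volatility $\bar\sigma$, the indifference price is the model-free discrete-time superhedging price of the claim less an explicit variance swap. This holds up to a factor $1\pm\varepsilon$ in the notional and an error $O(\log\gamma/\gamma)$. To this accuracy, continuous rebalancing has the same effect as multiplying the volatility by $\lambda$. For any number of assets, the gap between the two prices is $O((\log\gamma)^2/\gamma)$. For a convex, non-affine European payoff $g$, it is asymptotic to $(\log\gamma)^2/(2T\sigma_g^2\gamma)$, where $\sigma_g$ is determined by convex problems on the bid–ask set. For a call, $\sigma_g=\lambda\bar\sigma$.

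## 1. Introduction

Under proportional transaction costs, the cheapest way to superhedge a call in the Black–Scholes model is to buy the stock and hold it [23]. The same phenomenon occurs in a large class of models [14]. Utility indifference pricing [9, 15] is the standard remedy, because it gives the seller credit for rebalancing. For exponential utility, the indifference price $\pi_\gamma$ increases with the risk aversion $\gamma$ and converges to the superhedging price $\pi$, see [7].

This convergence survives model uncertainty. It was proved for frictionless discrete-time markets in [2, 5]. Deng, Tan and Yu [10] treated discrete-time markets with transaction costs. Following [6], they replaced the costs by a fictitious price $S\theta$, with $\theta$ ranging over the bid–ask set. They obtained a duality theorem and deduced that $\pi_\gamma\to\pi$. In continuous time, Dolinsky and Soner [11] showed for one stock and regular claims that $\pi$ is the same in all models with conditional full support. The limit thus carries no information on volatility. Whatever the model contributes lies in the gap $\pi-\pi_\gamma$, which these results do not estimate.

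The existing expansions send the friction to zero. See [20, 25] for small costs, [1, 16] for small costs combined with large risk aversion, and [8, 12] for frequent trading combined with large risk aversion. To our knowledge, no rate of convergence was known in continuous time for fixed costs, even for a call in the Black–Scholes model.

The objective of this paper is to determine the gap. We work in continuous time, with constant positive costs, bounded drift, and bounded nondegenerate covariance. The claims are Lipschitz functions of the prices at finitely many dates.

Our first result concerns one stock. It reduces the problem, uniformly over claims, to a model-free discrete-time problem in which the seller receives a variance swap (Theorem 1). The reduction persists with static options, and it gives the critical notional at which a variance swap has an infinite price. Our second result is the bound $\pi-\pi_\gamma=O((\log\gamma)^2/\gamma)$ in any dimension (Theorem 2). The third identifies the exact constant for convex European payoffs in any dimension (Theorem 3). For one stock, every convex, non-affine Lipschitz payoff satisfies
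$$
\pi-\pi_\gamma\ \sim\ \frac{(\log\gamma)^2}{2\lambda^2\bar\sigma^2T\,\gamma}.
$$
For several assets, the constant comes from a variational problem on the domain of the randomization variable $\theta$ of [6, 10].

The factor $\lambda$ has a simple origin. A log contract is hedged by a constant cash position in the stock [19]. With costs, this hedge leaves a residual of about $\lambda$ times the variation of the log-price above a small scale. That variation has Gaussian tails, as is known for the truncated variation [3]. The main work is to show that no strategy does better, and to find what replaces the log contract in several dimensions. For the lower bounds we confine the price to a tube around a prescribed path, an idea from [11, 14], and we estimate the entropy this requires. The nearly constant cash position of an exponential investor, and the associated reflected process, also appear in [13].

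Section 2 presents the market and Section 3 states the results. Section 4 contains the proofs. A discrete-time superhedging result is proved in the Appendix.

**Notation.** Products, quotients, exponentials, logarithms and inequalities of vectors are componentwise. We write $x\cdot y$ for the inner product, $\mathbf 1=(1,\dots,1)$, and $\mathbf 1_J$ for the indicator vector of $J\subset\{1,\dots,d\}$. The Lipschitz constant of $f$ for the norm $|\cdot|_1$ is $\operatorname{Lip}f$. The constant $C$ may change from line to line.

## 2. Market model and problem formulation

### 2.1. Market model and preliminaries

**A set of probability measures.** Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\mathbb R^d$ with $\omega_0=0$. It carries the canonical process $X$ and the universally completed canonical filtration. The prices of the $d$ risky assets, in units of cash, are $S=e^X$.

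**Assumption 1.** $\mathcal C$ is a nonempty compact convex set of pairs $(b,a)$, with $b\in\mathbb R^d$ and $a$ symmetric positive definite. The family $\mathcal P$ consists of all laws under which $X=\int b_t\,dt+M$, where $M$ is a continuous local martingale, $\langle M\rangle=\int a_t\,dt$, and $(b_t,a_t)\in\mathcal C$ almost everywhere.

A singleton $\mathcal C$ gives the Black–Scholes model. Let $\Sigma$ be the set of matrices occurring in $\mathcal C$, and put
$$
\|x\|:=\min_{a\in\Sigma}(x\cdot a^{-1}x)^{1/2},\qquad \|y\|_*:=\max_{a\in\Sigma}(y\cdot ay)^{1/2}.
$$
The minimax theorem, applied to $2x\cdot y-y\cdot ay$, shows that these are dual norms. When $d=1$ we write $\bar\sigma^2:=\max\Sigma$, so that $\|x\|=|x|/\bar\sigma$.

**Transaction costs.** We use the model of [17] with constant rates, cash being asset $0$.

**Assumption 2.** For some constants $\lambda^{ij}>0$, and with $\theta^0:=1$,
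$$
\Lambda:=\{\theta\in(0,\infty)^d:\ \theta^j\le(1+\lambda^{ij})\theta^i\ \text{ for }0\le i\ne j\le d\}.
$$

We only use that $\Lambda$ is compact, that $\mathbf 1\in\operatorname{int}\Lambda$, and that both $\Lambda$ and $\log\Lambda$ are convex. When $d=1$ we take $S$ to be the mid price, so that $\Lambda=[1-\lambda,1+\lambda]$ with $\lambda\in(0,1)$.

A position $v=(v^0,v')\in\mathbb R\times\mathbb R^d$ is identified with the affine function $v(z)=v^0+v'\cdot z$. Its liquidation value and the solvency cone are
$$
\ell_t(v):=\min_{\theta\in\Lambda}v(S_t\theta),\qquad K_t:=\{v:\ell_t(v)\ge0\}.
$$

**Definition 1.** An admissible strategy is an adapted càdlàg process $V$ of finite variation, with $V_{0-}=0$, that satisfies the following $\mathcal P$-quasi surely. First, $dV_t/d|V|_t\in-K_t$ for $d|V|$-almost every $t$. Second, for some constant $c$,
$$
\ell_t(V_t)\ge-c\exp\big(c\sup\nolimits_{s\le t}|X_s|_\infty\big),\qquad t\le T.
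$$
The admissible strategies form a convex cone $\mathcal A$.

### 2.2. The utility maximization problem and a model-free counterpart

For a claim $\xi$ settled in cash, set
$$
p(\xi):=\inf_{V\in\mathcal A}\ \sup_{\mathbb P\in\mathcal P}\ \log\mathbb E^{\mathbb P}\big[\exp\big(\xi-\ell_T(V_T)\big)\big].
$$
With the utility $-e^{-\gamma x}$, the seller's indifference price is
$$
\pi_\gamma(\xi)=\big(p(\gamma\xi)-p(0)\big)/\gamma .
$$
Clearly $p(0)\le0$, and Lemma 3 will show that $p(0)>-\infty$. The superhedging price $\pi(\xi)$ is the infimum of all $y$ such that $y+\ell_T(V_T)\ge\xi$ quasi surely for some $V\in\mathcal A$. Since $\ell_T$ is superadditive,
$$
\xi\le\xi'+y+\ell_T(V_T)\ \text{ for some }V\in\mathcal A\quad\Longrightarrow\quad p(\xi)\le p(\xi')+y. \tag{1}
$$
In particular $\pi_\gamma\le\pi$.

Fix dates $0=t_0<\dots<t_n=T$ and let $\Delta_k:=t_k-t_{k-1}$. A function $f$ on $(0,\infty)^{dn}$ is identified with the claim $f(S_{t_1},\dots,S_{t_n})$.

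A *tree* is a pair $(Z_k,\theta_k)_{0\le k\le n}$ of adapted processes on a finite filtered probability space. We require that $Z$ is a $(0,\infty)^d$-valued martingale, that $\theta_k\in\Lambda$, and that $Z_0=\theta_0$ is deterministic. With $s_k:=Z_k/\theta_k$, define
$$
\Pi(f):=\sup_{\text{trees}}\mathbb E\,f(s_1,\dots,s_n).
$$
This is the model-free superhedging price when trading takes place only at the dates. We need the following form of the known duality, compare [6, 22].

**Proposition 1.** *Let $f$ be continuous and satisfy*
$$
-C\Big(1+\sum_k\big(|s_k|_1+|1/s_k|_1\big)\Big)\le f\le C\Big(1+\sum_k|s_k|_1\Big).
$$
*Then $\Pi(f)$ is finite. There is $V\in\mathcal A$, which observes and trades the assets only at the dates, such that $\Pi(f)+\ell_T(V_T)\ge f$ on $\Omega$. If $d=1$, the supremum may be restricted to trees with at most two successors at each node.*

**Remark 1.** All our hedges use the following step, which plays the role of the minimax argument of [6, 10]. Let $\Phi$ be concave on an open convex set $O\supset S_t\Lambda$, and let $v\ge\Phi$ on $S_t\Lambda$. By separation there is a position $\tilde v$ with
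$$
\tilde v\ge\Phi\ \text{ on }O,\qquad \tilde v\le v\ \text{ on }S_t\Lambda .
$$
The second inequality says that $\tilde v-v\in-K_t$. Both inequalities can be checked on countable dense sets. For Borel data, the Jankov–von Neumann theorem [4, Proposition 7.49] therefore gives a universally measurable choice of $\tilde v$.

## 3. Indifference prices for large risk aversion

Assumptions 1 and 2 are in force throughout.

### 3.1. One risky asset

Let $d=1$. With $s_0=1$, introduce the variance swap
$$
R(s):=\sum_{k=1}^n\frac{\big(\log(s_k/s_{k-1})\big)^2}{2\lambda^2\bar\sigma^2\Delta_k}.
$$

**Theorem 1.** *Let $d=1$. For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $\gamma>0$ and all Lipschitz $f$,*
$$
\Pi\Big(f-\frac{1+\varepsilon}{\gamma}R\Big)-\frac{C\log(2+\gamma\operatorname{Lip}f)}{\gamma}\ \le\ \pi_\gamma(f)\ \le\ \Pi\Big(f-\frac{1-\varepsilon}{\gamma}R\Big)+\frac C\gamma. \tag{2}
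$$

The constant does not depend on the claim, and the three corollaries below all rely on this. For the first, let $\pi^\sigma_\gamma$ be the indifference price in a discrete-time market of the type studied in [10]. In this market the spread is unchanged, the stock is observed and traded only at the dates, and $X/\sigma$ is a standard Brownian motion under the only prior.

**Corollary 1.** *Let $d=1$. For every $\varepsilon\in(0,1)$ there is $C$ such that, for all $\gamma>0$ and all Lipschitz $f$,*
$$
\pi_\gamma^{(1-\varepsilon)\lambda\bar\sigma}(f)-\frac{C\log(2+\gamma\operatorname{Lip}f)}{\gamma}\le\pi_\gamma(f)\le\pi_\gamma^{(1+\varepsilon)\lambda\bar\sigma}(f)+\frac{C\log(2+\gamma\operatorname{Lip}f)}{\gamma}.
$$

**Corollary 2.** *Let $d=1$ and $\xi=\sum_k\nu_k(X_{t_k}-X_{t_{k-1}})^2$ with $\nu_k\ge0$. Then $\pi_\gamma(\xi)$ is finite if $2\gamma\lambda^2\bar\sigma^2\max_k\nu_k\Delta_k<1$, and infinite if $2\gamma\lambda^2\bar\sigma^2\max_k\nu_k\Delta_k>1$.*

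Next, let Lipschitz claims $\zeta_1,\dots,\zeta_e$ on the same dates be available for static trading, at price $0$ and with proportional costs $c_i>0$. For $q\in\mathbb R^e$ put $f_q:=f-\sum_i(q_i\zeta_i-c_i|q_i|)$. Let $p^e(f):=\inf_qp(f_q)$ and $\Pi^e(f):=\inf_q\Pi(f_q)$, and define $\pi^e_\gamma$ from $p^e$.

**Corollary 3.** *Let $d=1$, and assume the no-arbitrage condition $\Pi\big(\sum_i(c_i|q_i|-q_i\zeta_i)\big)>0$ for all $q\ne0$. Then Theorem 1 holds with $(\pi^e_\gamma,\Pi^e)$ in place of $(\pi_\gamma,\Pi)$.*

**Example 1.** For the Asian put $f=(K-\frac1n\sum_ks_k)^+$ with $K>0$, we have $\pi(f)=K$ and
$$
K-\pi_\gamma(f)\sim\frac{(\log\gamma)^2}{2\lambda^2\bar\sigma^2t_1\gamma}.
$$
One inequality follows from (2) by minimizing $\min(s_1/n,K)+(1-\varepsilon)(\log s_1)^2/(2\lambda^2\bar\sigma^2t_1\gamma)$ over $s_1$. For the other, take $\theta\equiv1$ and $Z_1=\dots=Z_n\in\{1/\gamma,M\}$, and let $M\to\infty$.

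### 3.2. Several risky assets

**Theorem 2.** *Let $d\ge1$. There is $C$ such that, for all $\gamma>0$ and all Lipschitz $f$, we have $\pi(f)=\Pi(f)$ and*
$$
0\le\pi(f)-\pi_\gamma(f)\le C\big(\log(2+\gamma\operatorname{Lip}f)\big)^2/\gamma .
$$

To state the exact asymptotics, we call $(\varphi,u)$ a *$c$-potential* if $u\in\mathbb R^d$, the function $\varphi$ is concave on $\Lambda$, and $\psi(\theta):=\varphi(\theta)+u\cdot\log\theta$ satisfies
$$
|\psi(\theta)-\psi(\theta')|\le c\,\|\log\theta-\log\theta'\|,\qquad\theta,\theta'\in\Lambda. \tag{3}
$$
For nonempty $J\subset\{1,\dots,d\}$, let $\mathcal U_J$ be the set of probability vectors supported in $J$. Define
$$
\sigma_J:=\inf\{c\ge 0:\ \text{there is a $c$-potential }(\varphi,u)\text{ with }u\in\mathcal U_J\}.
$$
Taking $\varphi=0$ shows that $\sigma_J<\infty$. If $\sigma_J$ were zero, a limiting argument would make $-u\cdot\log\theta$ concave on $\Lambda$ for some $u\in\mathcal U_J$. Hence $\sigma_J>0$.

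Let $g$ be convex, Lipschitz and not affine on $\mathbb R^d_+$. Put
$$
G(z):=\max_{\theta\in\Lambda}g(z/\theta),\qquad \mathcal J:=\big\{J:\ G\text{ is affine on }\{z\ge0:\ z^j=0\text{ for }j\in J\}\big\}.
$$
The full index set belongs to $\mathcal J$, and the empty set does not. Indeed, suppose $G$ were affine. Choose $\theta$ with $G(\mathbf 1)=g(\mathbf 1/\theta)$. Then the affine function $s\mapsto G(s\theta)$ dominates the convex function $g$ and touches it at an interior point, so $g$ would be affine.

**Theorem 3.** *Let $d\ge1$, and let $g$ be convex, Lipschitz and not affine on $\mathbb R^d_+$. For the claim $g(S_T)$,*
$$
\lim_{\gamma\to\infty}\frac{\gamma}{(\log\gamma)^2}\big(\pi(g)-\pi_\gamma(g)\big)=\frac1{2T\sigma_g^2},\qquad\text{where }\ \sigma_g:=\max_{J\in\mathcal J}\sigma_J .
$$

The payoff therefore enters only through the family of faces on which $G$ is affine. The constants $\sigma_J$ are explicit in the following case.

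**Proposition 2.** *Let $\Lambda=\prod_i[1-\lambda_i,1+\lambda_i]$, and assume that $\|\cdot\|$ is invariant under sign changes of the coordinates. With $\lambda=(\lambda_i)_i$, we have $\sigma_J=1/\|\mathbf 1_J/\lambda\|$. In particular, $\sigma_g=\lambda\bar\sigma$ when $d=1$.*

**Example 2.** Let $\Lambda$ be as in Proposition 2. Let $\Sigma$ consist of the diagonal matrices with entries in intervals $[\underline\sigma_i^2,\bar\sigma_i^2]$. A call or put on a basket with positive weights and strike has $\sigma_g^{-2}=\sum_i(\lambda_i\bar\sigma_i)^{-2}$. For $d=2$, the exchange option $(s^1-s^2)^+$ has $\sigma_g=\max_i\lambda_i\bar\sigma_i$.

**Remark 2.** (i) The lower bounds on $p$ use only laws with deterministic $(b_t,a_t)$. All results therefore hold for any subfamily of $\mathcal P$ that contains these laws.

(ii) The upper bound on $p$ in Theorem 3 is achieved by a buy-and-hold position together with a strategy whose liquidation value is bounded below. That theorem is thus unchanged under the usual credit line $-c(1+|S_t|_1)$.

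(iii) Our constants are not uniform as the costs vanish. We make no claim for continuously monitored payoffs. For $d\ge2$, the exact constant is obtained only for convex European payoffs.

## 4. Proof of main results

### 4.1. Pathwise hedges

For $\delta>0$, let $\tau_0=0$ and $\tau_k=\inf\{t\ge\tau_{k-1}:\|X_t-X_{\tau_{k-1}}\|=\delta\}$. The variation at scale $\delta$ is
$$
L^\delta_t:=\delta\cdot\#\{k\ge1:\tau_k\le t\}.
$$

**Lemma 1.** *Let $(\varphi,u)$ be a $c$-potential and let $c'>c$. For all sufficiently small $\delta,\eta>0$, there are $V\in\mathcal A$ and $C$ such that*
$$
C+\ell_t(V_t)\ge\exp\big(\eta(-u\cdot X_t-c'L_t^\delta)\big)\qquad\text{for all }t\le T,\ \omega\in\Omega .
$$

*Proof.* *Step 1.* By (3), $\varphi$ is Lipschitz and $\|\theta\nabla\varphi(\theta)+u\|_*\le c$ almost everywhere in $\Lambda$. For small $h>0$, let $\bar\varphi$ be a mollification of $\varphi$ at scale $h^2$, and set
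$$
\varphi_h(\theta):=\bar\varphi\big((1-h)\theta+h\mathbf 1\big)-h\,\theta\cdot\theta .
$$
This function is smooth near $\Lambda$, and $D^2\varphi_h\le-2hI$. Moreover, $\theta\nabla\varphi_h(\theta)+u$ is within $O(h)$ of an average of vectors $\theta'\nabla\varphi(\theta')+u$. We can thus fix $h$ and a bounded open convex set $\Lambda^+\supset\Lambda$, with $\varphi_h$ smooth on its closure, such that
$$
\|\theta\nabla\varphi_h(\theta)+u\|_*\le c'\quad\text{on }\Lambda^+ .
$$
For small $\eta$, the function $F:=e^{\eta\varphi_h}$ is concave on $\Lambda^+$, because $D^2F=\eta F(D^2\varphi_h+\eta\nabla\varphi_h\otimes\nabla\varphi_h)$.

*Step 2.* Put $\Phi(x,z):=e^{-\eta u\cdot x}F(ze^{-x})$. Then $\|\nabla_x\log\Phi\|_*\le\eta c'$ whenever $ze^{-x}\in\Lambda^+$. Take $\delta$ so small that $\Lambda e^y\subset\Lambda^+$ for $\|y\|\le\delta$. Integrating along the segment from $x$ to $x'$ gives
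$$
\Phi(x,z)\ge e^{-\eta c'\delta}\Phi(x',z)\qquad\text{if }\|x'-x\|\le\delta,\ z\in e^{x'}\Lambda. \tag{4}
$$
Let $\Phi_k:=e^{-\eta c'\delta k}\Phi(X_{\tau_k},\cdot)$, and start from the cash position $v_{-1}:=(\max_\Lambda F,0)$. Suppose that $v_{k-1}\ge\Phi_k$ on $S_{\tau_k}\Lambda$, which is true for $k=0$. By Remark 1, we can trade at $\tau_k$ into a position $v_k$ with $v_k\ge\Phi_k$ on $S_{\tau_k}\Lambda^+$. By (4),
$$
v_k\ge e^{-\eta c'\delta(k+1)}\Phi(X_t,\cdot)\quad\text{on }S_t\Lambda,\qquad\tau_k\le t\le\tau_{k+1}.
$$
Taking $t=\tau_{k+1}$ continues the induction. Set $V_t:=v_k-v_{-1}$ on $[\tau_k,\tau_{k+1})$. Since $\min_\Lambda F>0$, a positive multiple of $V$ has the required property. ∎

**Lemma 2.** *For $\delta>0$ and $0<\kappa<1$,*
$$
\sup_{\mathbb P\in\mathcal P}\mathbb E^{\mathbb P}\exp\big(\kappa(L_T^\delta)^2/(2T)\big)<\infty .
$$
*The corresponding bound holds for the path restarted on $[t_{k-1},t_k]$, with $\Delta_k$ in place of $T$, conditionally on the past at $t_{k-1}$.*

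*Proof.* Fix $\kappa_1<1$ with $\kappa_1^2>\kappa$. Choose $y_1,\dots,y_N$ with $\|y_j\|_*=1$ and $\max_jy_j\cdot x\ge\kappa_1\|x\|$ for all $x$. Let $B$ bound $\|b\|$ on $\mathcal C$. For $r>0$, put $\beta=r^2/2+Br$.

Each process $\exp(ry_j\cdot X_t-\beta t)$ is a supermartingale under every $\mathbb P\in\mathcal P$. Restarting these processes at $\tau_{k-1}$ and summing over $j$, we get
$$
\mathbb E^{\mathbb P}\big[e^{-\beta(\tau_k-\tau_{k-1})}1_{\{\tau_k\le T\}}\,\big|\,\mathcal F_{\tau_{k-1}}\big]\le Ne^{-\kappa_1r\delta}.
$$
Hence $\mathbb P(\tau_m\le T)\le e^{\beta T}N^me^{-\kappa_1rm\delta}$. The choice $r=\kappa_1m\delta/T$ yields
$$
\mathbb P(L_T^\delta\ge m\delta)\le\exp\big(-\kappa_1^2(m\delta)^2/(2T)+Cm\big).
$$
This proves the first claim. The conditional version has the same proof. ∎

### 4.2. Lower bounds from skeletons

A *margin* is a compact set $\Lambda'\subset\operatorname{int}\Lambda$. A *leg* from $z\in(0,\infty)^d$, of duration $\tau$, is a pair $(x,Z)$ of bounded adapted processes on $[0,\tau]$, on some filtered probability space, such that:

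- $x$ is absolutely continuous, $x_0=\log z$ and $x_\tau=\log Z_\tau$;
- $Z$ is a càdlàg martingale with mean $z$;
- $Z_te^{-x_t}\in\Lambda'$ for all $t$.

Its *action* is $I:=\frac12\int\|\dot x_t\|^2dt$.

Fix $0<w<\min_k\Delta_k/2$. A *skeleton* is a bounded pair $(x,Z)$ on $[0,T]$ built as follows. It starts from a deterministic value $Z_0=\theta_0\in\Lambda$. On each *buffer* $B_k:=[t_k-w,t_k+w)\cap[0,T]$, the process $Z$ is constant and $x=\log Z$. Between two buffers, the pair runs through one or more legs with margin $\Lambda'$, chosen as functions of the past. For $k\ge1$, the skeleton also carries a $\Lambda$-valued variable $\theta_k$ known at time $t_k-w$. We write $I$ for its total action.

**Lemma 3.** *Given $\Lambda'$, $w$ and $\varepsilon>0$, there is $C$ such that, for every skeleton and every Lipschitz $f$,*
$$
p(f)\ge\mathbb E f\big(Z_{t_1}/\theta_1,\dots,Z_{t_n}/\theta_n\big)-(1+\varepsilon)\,\mathbb E I-C\log(2+\operatorname{Lip}f).
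$$

*Proof.* We may assume $\mathbb EI<\infty$. Put $\delta:=1/(2+\operatorname{Lip}f)$.

*Step 1: approaching the boundary of $\Lambda$.* Let
$$
\rho_t:=\min\Big\{1,\big(\delta^2+\min\nolimits_k|t-t_k|/w\big)^{1/2}\Big\}.
$$
Then $\rho=1$ outside the buffers, $\rho_{t_k}=\delta$, and
$$
\int_0^T(\dot\rho_t^2+\rho_t^{-2})\,dt\le C\log(1/\delta). \tag{5}
$$
Define $\vartheta_t:=(1-\rho_t)\theta_k+\rho_t\mathbf 1$ on $B_k$, and $\vartheta_t:=Z_te^{-x_t}$ outside the buffers. Set
$$
\bar Z:=Z\vartheta_0/\theta_0,\qquad\bar x:=\log(\bar Z/\vartheta).
$$
The process $\bar x$ is adapted, bounded and absolutely continuous, with $\bar x_0=0$. By (5), its action is at most $I+C\log(1/\delta)$.

On $B_k$, the convex set $\Lambda$ contains a ball around $\vartheta_t$ of radius proportional to $\rho_t$. Outside the buffers, $\vartheta_t\in\Lambda'$. So there is $\kappa>0$, depending only on $\Lambda$ and $\Lambda'$, such that
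$$
\vartheta_te^{-y}\in\Lambda\qquad\text{whenever }|y|_\infty\le\bar\rho_t:=\kappa\rho_t. \tag{6}
$$

*Step 2: adding confined noise.* Choose $(b_t,a_t)\in\mathcal C$ as a Borel function of a predictable version of $\dot{\bar x}_t$, in such a way that $\dot{\bar x}_t\cdot a_t^{-1}\dot{\bar x}_t=\|\dot{\bar x}_t\|^2$. On a product extension of the space, let $W$ be an independent Brownian motion and let $M:=\int a^{1/2}dW$.

Let $\bar a$ bound the diagonal entries on $\Sigma$, and put $\chi(y):=-\log(1-y^2)$. Solve
$$
dU^i_t=\frac{dM^i_t}{\bar\rho_t}-\frac{2\bar a\,\chi'(U^i_t)}{\bar\rho_t^2}\,dt,\qquad U^i_0=0,
$$
up to the exit time from $(-1,1)$. Since $\chi''\le2+2(\chi')^2$, the drift of $\chi(U^i)$ is at most $\bar a\,(1-\chi'(U^i)^2)/\bar\rho^2$. Localization then shows that $U^i$ does not exit $(-1,1)$ on $[0,T]$, and that
$$
\mathbb E\int_0^T\chi'(U^i_t)^2\,\bar\rho_t^{-2}\,dt\le\int_0^T\bar\rho_t^{-2}\,dt .
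$$
Thus $Y:=\bar\rho U$ satisfies $|Y|_\infty\le\bar\rho$ and $dY=dM+k\,dt$, where $\mathbb E\int k\cdot k\,dt\le C\log(1/\delta)$ by (5).

The process $\bar X:=\bar x+Y$ is bounded and starts at $0$. By (6), $\bar Z_t\in e^{\bar X_t}\Lambda$ for all $t$. Moreover,
$$
d\bar X=b\,dt+a^{1/2}(dW+\beta\,dt),\qquad\beta:=a^{-1/2}(\dot{\bar x}+k-b),
$$
and Young's inequality gives
$$
\tfrac12\mathbb E\int\beta\cdot\beta\,dt\le(1+\varepsilon)\,\mathbb EI+C\log(1/\delta). \tag{7}
$$

*Step 3: entropy.* Recall Föllmer's inequality [18, Proposition 1]: for an adapted drift $\beta$, the law of $W+\int\beta\,dt$ has relative entropy at most $\frac12\mathbb E\int\beta\cdot\beta\,dt$ with respect to Wiener measure.

Condition on the skeleton. Then $(b,a)$ is deterministic, so the law $\mathbb P'$ of $\int b\,dt+\int a^{1/2}dW$ belongs to $\mathcal P$. Let $\mathbb Q'$ be the conditional law of $\bar X$. Its relative entropy $\mathcal E(\mathbb Q',\mathbb P')$ is at most the conditional expectation of $\frac12\int\beta\cdot\beta\,dt$. In particular, $\bar X$ almost surely avoids each $\mathcal P$-polar set.

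Take $V\in\mathcal A$ and evaluate it along $\bar X$. Integration by parts and the self-financing condition give
$$
\ell_t(V_t)\le V_t(\bar Z_t)\le\int_0^tV'_{s-}\cdot d\bar Z_s .
$$
The left side is bounded below because $\bar X$ is bounded. The local martingale on the right is therefore a supermartingale, and $\mathbb E\,\ell_T(V_T)\le0$.

Apply the inequality $\log\mathbb E^{\mathbb P'}e^H\ge\mathbb E^{\mathbb Q'}H-\mathcal E(\mathbb Q',\mathbb P')$ to $H=f-\ell_T(V_T)$, and average over the skeleton. As $V$ is arbitrary,
$$
p(f)\ge\mathbb Ef\big(e^{\bar X_{t_1}},\dots,e^{\bar X_{t_n}}\big)-\tfrac12\mathbb E\int\beta\cdot\beta\,dt .
$$
Finally, $e^{\bar X_{t_k}}=(Z_{t_k}/\theta_k)(\mathbf 1+O(\delta))$ and $\mathbb EZ_{t_k}=\theta_0$. Replacing $e^{\bar X_{t_k}}$ by $Z_{t_k}/\theta_k$ changes the first term by at most $C\delta\operatorname{Lip}f\le C$. We conclude by (7). ∎

The constant skeleton gives $p(0)>-\infty$.

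### 4.3. Two constructions of legs

The first construction reaches any finitely supported law.

**Lemma 4.** *Let $\tau,\varepsilon>0$ and $\Lambda'=[1-\lambda',1+\lambda']^d\subset\operatorname{int}\Lambda$ with $\lambda'>0$. There is $C$ with the following property. Let $\zeta$ be a finitely valued random vector with mean $z\in(0,\infty)^d$, and suppose $\zeta\ge ze^{-\alpha}$ for a constant $\alpha\ge0$. Then there is a leg from $z$, of duration $\tau$, with $Z_\tau=\zeta$ and*
$$
\mathbb E\int_0^\tau|\dot x_t|_1^2\,dt\le\frac{(1+\varepsilon)\,d\,\alpha}{\lambda'^2\tau}\sum_i\mathbb E\log\frac{z^i}{\zeta^i}+C. \tag{8}
$$
*In particular, $\mathbb EI\le C(1+\alpha^2)$.*

*Proof.* By scaling, assume $z=\mathbf 1$. It suffices to prove (8) for small $\varepsilon$, with $(1+\varepsilon)/(1-2\varepsilon)$ in place of $1+\varepsilon$.

*Step 1: reflection.* Realize $\zeta$ as a function of a Brownian motion at time $1$. If $\zeta$ is the next value in a tree, realize the successor node in this way. Let $(\hat Z_s)_{s\le1}$ be the martingale closed by $\zeta$. It is continuous, bounded, and bounded away from zero.

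We treat each coordinate separately and omit its index. The two-sided Skorokhod problem provides a continuous adapted process $\hat x$ of finite variation, with $\hat x_0=0$, such that
$$
\theta:=\hat Ze^{-\hat x}\in[1-\lambda',1+\lambda'].
$$
The process $\hat x$ increases only when $\theta=1+\lambda'$ and decreases only when $\theta=1-\lambda'$. If $A$ denotes its total variation, then $\theta\,d\hat x=d\hat x+\lambda'dA$.

Let $N:=\int d\hat Z/\hat Z$, a square-integrable martingale. From $d\theta=\theta\,dN-\theta\,d\hat x$ and $\hat x=\log\hat Z-\log\theta$, we obtain
$$
\lambda'A_1=\int_0^1\theta\,dN-\log\zeta-(\theta_1-1-\log\theta_1)\le\int_0^1\theta\,dN-\log\zeta .
$$
Hence $\lambda'\,\mathbb EA_1\le-\mathbb E\log\zeta$. Since $\log\zeta=N_1-\frac12\langle N\rangle_1$ and $\log\zeta\ge-\alpha$, we also have
$$
\lambda'A_1-(1+\varepsilon)\alpha\le\int_0^1(\theta+\varepsilon)\,dN-\tfrac\varepsilon2\langle N\rangle_1 .
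$$
As $\theta+\varepsilon\le3$, the exponential supermartingale inequality shows that the right side exceeds $m$ with probability at most $e^{-\varepsilon m/9}$.

Now let $A$ denote the sum of the $d$ variations, and put $l_0:=(1+\varepsilon)d\alpha/\lambda'$. We have shown that
$$
\mathbb EA_1\le-\frac1{\lambda'}\sum_i\mathbb E\log\zeta^i,\qquad\mathbb E\big[((A_1-l_0)^+)^3\big]\le C. \tag{9}
$$

*Step 2: time change.* Let $l(t)$ increase linearly from $0$ to $l_0$ during the time $(1-2\varepsilon)\tau$. For $j=1,2,\dots$, let it then cross $[l_0+j-1,l_0+j]$ linearly during the time $\varepsilon\tau/(j(j+1))$. It reaches $\infty$ at $(1-\varepsilon)\tau$. Put
$$
\varsigma(t):=1\wedge\inf\{s:A_s>l(t)\},\qquad Z_t:=\hat Z_{\varsigma(t)},\qquad x_t:=\hat x_{\varsigma(t)} .
$$
By optional sampling, $Z$ is a càdlàg martingale. Since $A_{\varsigma(t)}=l(t)\wedge A_1$, the process $x$ is absolutely continuous, with $|\dot x|_1\le\dot l\,1_{\{l<A_1\}}$.

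During the remaining time $\varepsilon\tau$, keep $Z=\zeta$ and move $x$ linearly to $\log\zeta$. This is a bounded distance, and $Ze^{-x}$ stays in $\Lambda'$. Altogether,
$$
\int_0^\tau|\dot x|_1^2\,dt\le\frac{l_0A_1}{(1-2\varepsilon)\tau}+C\big(1+(A_1-l_0)^+\big)^3 .
$$
Now apply (9). ∎

The second construction is dual to Lemma 1. It drives the coordinates in $J$ down at the best possible speed.

**Lemma 5.** *Let $J\ne\emptyset$, $0<c<\sigma_J$ and $\tau>0$. There are a margin and a constant $C$ with the following property. For $z\in\Lambda$ and large $r$, there is a leg from $z$, of duration $\tau$, such that*
$$
I\le\frac{r^2}{2c^2\tau},\qquad|\log Z_\tau|_\infty\le Cr ,
$$
*and such that the probability of $\{Z^j_\tau\le e^{-r}\text{ for all }j\in J\}$ tends to $1$ as $r\to\infty$.*

*Proof.* *Step 1: separation.* Consider two convex subsets of $C(\Lambda)$. The first consists of the functions $\psi$ that satisfy (3) and $\psi(\mathbf 1)=0$. It is compact. The second consists of the functions $\varphi+u\cdot\log$, with $\varphi$ continuous and concave and $u\in\mathcal U_J$. It is closed, being the sum of a closed cone and a compact set.

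The two sets are disjoint because $c<\sigma_J$. So there is a signed measure whose supremum on the second set is strictly below its infimum on the first. This measure is nonpositive on concave functions, and in particular it has total mass zero. After normalization, it equals $\mu'-\mu$ for two probability measures with $\mu\le\mu'$ in convex order. By Kantorovich–Rubinstein duality, the strict separation reads
$$
y_*:=\min_{j\in J}\int\log\theta^j\,d(\mu-\mu')>c\,\mathsf W(\mu,\mu'), \tag{10}
$$
where $\mathsf W$ is the optimal transport cost for the distance $\|\log\theta-\log\theta'\|$.

Push both measures forward by $\theta\mapsto(1-h)\theta+h\mathbf 1$, with $h>0$ small. This preserves the convex order and (10), and it moves the supports into $\operatorname{int}\Lambda$. Next, mix an optimal coupling with a small positive multiple of the product coupling. We obtain a coupling whose cost $D$ satisfies $0<cD<y_*$.

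As margin we take the exponential of the convex hull of $0$ and the logarithms of the two supports. It lies in $\operatorname{int}\Lambda$ because $\log\Lambda$ is convex.

*Step 2: a stationary cycle.* By Strassen's theorem [24], a martingale kernel carries $\mu$ to $\mu'$. Draw $\Theta_0$ from $\mu$. Given $\Theta_k$, draw $\Theta_k'$ from this kernel. Given $\Theta_k'$, draw $\Theta_{k+1}$ from the coupling. The resulting chain is stationary. It is ergodic because the transition from $\Theta_k$ to $\Theta_{k+1}$ dominates a positive multiple of $\mu$.

Step $k$ of the leg begins with $Ze^{-x}=\Theta_k$. First $Z$ is multiplied by $\Theta_k'/\Theta_k$, which is a martingale jump. Then $Z$ is held fixed, and $x$ moves along a segment until $Ze^{-x}=\Theta_{k+1}$. This segment has length $\|\log\Theta_k'-\log\Theta_{k+1}\|$.

By the ergodic theorem, the average length of a step tends to $D$. For $j\in J$, the average increment of $\log Z^j$ tends to a limit that is at most $-y_*$.

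*Step 3: timing.* Fix a small $\varepsilon>0$ and let $N:=\lceil(1+\varepsilon)r/y_*\rceil$. During an initial time $\varepsilon\tau$, move $x$ linearly so that $Ze^{-x}$ passes from $\mathbf 1$ to $\Theta_0$.

Then perform up to $N$ steps at the constant speed $(1+\varepsilon)ND/((1-2\varepsilon)\tau)$. A step is started only if the length already used is at most $(1+\varepsilon)ND-\operatorname{diam}(\log\Lambda)$. These steps take at most the time $(1-2\varepsilon)\tau$. During the last $\varepsilon\tau$ units of time, move $x$ linearly to $\log Z$.

The starting time of each step is determined by the preceding steps. Optional sampling therefore shows that $Z$ is a martingale. Its logarithm makes at most $N$ bounded jumps, so $|\log Z_\tau|_\infty\le Cr$. By Step 2, with probability tending to $1$, all $N$ steps are performed and $\log Z^j_\tau\le-r$ for $j\in J$. Finally,
$$
I\le\frac{(1+\varepsilon)^2N^2D^2}{2(1-2\varepsilon)\tau}+C .
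$$
Since $cD<y_*$, this is at most $r^2/(2c^2\tau)$ when $\varepsilon$ is small and $r$ is large. ∎

### 4.4. Proof of Theorem 1 and its corollaries

**Proof of Theorem 1.** Since $p(0)$ is finite and $\Pi$ is positively homogeneous, it suffices to show that, for all Lipschitz $f$,
$$
\Pi(f-(1+\varepsilon)R)-C\log(2+\operatorname{Lip}f)\le p(f)\le\Pi(f-(1-\varepsilon)R)+C. \tag{11}
$$

*Step 1: the upper bound.* Proposition 1 and (1) give
$$
p(f)\le\Pi(f-(1-\varepsilon)R)+p((1-\varepsilon)R).
$$
We show that the last term is finite.

The derivative of $\log\theta-\theta$ with respect to $\log\theta$ is $1-\theta\in[-\lambda,\lambda]$. So $\varphi(\theta)=-\theta$ and $u=1$ form a $\lambda\bar\sigma$-potential. Choose $c'>\lambda\bar\sigma$ with
$$
\kappa:=(1-\varepsilon^2)\,c'^2/(\lambda\bar\sigma)^2<1 .
$$
Let $y_k:=X_{t_k}-X_{t_{k-1}}$, and let $L_k$ be the variation at scale $\delta$ of the path restarted on $[t_{k-1},t_k]$.

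In period $k$, run the strategy of Lemma 1 with its share holdings divided by $S_{t_{k-1}}$. In addition, buy $1/S_{t_{k-1}}$ shares. Liquidate both positions at $t_k$. The gain is at least $e^{\eta(-y_k-c'L_k)}+(1-\lambda)e^{y_k}-C$. On the other hand,
$$
y_k^2\le(y_k^+)^2+\big(c'L_k+(-y_k-c'L_k)^+\big)^2\le(1+\varepsilon)c'^2L_k^2+C\big(e^{y_k}+e^{\eta(-y_k-c'L_k)}\big).
$$
A large multiple $V$ of the sum of these strategies therefore satisfies
$$
(1-\varepsilon)R\le\kappa\sum_k\frac{L_k^2}{2\Delta_k}+C+\ell_T(V_T).
$$
Lemma 2 and successive conditioning give $p((1-\varepsilon)R)<\infty$.

*Step 2: the lower bound.* Take a tree with at most two successors at each node. Consider a node with value $z$ and next value $\zeta$. Let $\alpha:=\log(z/\min\zeta)$, and let $q$ be the conditional probability that $\zeta=\min\zeta$. If $\zeta$ has a second value, that value exceeds $z$. Hence
$$
\alpha\,\mathbb E\log(z/\zeta)\le q\alpha^2\le\mathbb E(\log(\zeta/z))^2 .
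$$
Fix $\lambda'<\lambda$ and $w,\varepsilon'>0$. Lemma 4 turns the tree into a skeleton with $Z_{t_k}=Z_k$, with the same $\theta_k$, and with
$$
\mathbb EI\le(1+\varepsilon')\sum_k\frac{\mathbb E(\log(Z_k/Z_{k-1}))^2}{2\lambda'^2\bar\sigma^2(\Delta_k-2w)}+C .
$$
The difference $\log Z_k-\log s_k$ is bounded by a constant. If $\lambda'$ is close to $\lambda$ and $w,\varepsilon'$ are small, it follows that
$$
(1+\varepsilon')\,\mathbb EI\le(1+\varepsilon)\,\mathbb ER(s)+C ,
$$
with $C$ independent of the tree. Apply Lemma 3 with $\varepsilon'$, and take the supremum over trees using Proposition 1. ∎

**Proof of Corollary 1.** It suffices to prove (11) in the discrete-time market, with $R_\sigma:=(\lambda\bar\sigma/\sigma)^2R$ in place of $R$. The corollary then follows by comparison with Theorem 1, both estimates being used with a sufficiently small $\varepsilon$.

The upper bound follows from Proposition 1, because $e^{(1-\varepsilon)R_\sigma}$ is integrable.

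For the lower bound, take a tree and let $\delta=1/(2+\operatorname{Lip}f)$. For $k\ge1$ put
$$
\tilde s_k:=Z_ke^{Y_k}/\big((1-\delta)\theta_k+\delta\big),
$$
where the $Y_k$ are uniform on $[-\kappa\delta,\kappa\delta]$, independent of each other and of the tree. For $\kappa$ as in (6), we have $Z_k\in\tilde s_k\Lambda$. Given the tree, $\log\tilde s$ is uniform on a cube. Its relative entropy with respect to the Gaussian prior is at most $(1+\varepsilon)R_\sigma(s)+C\log(1/\delta)$. We conclude as in Step 3 of Lemma 3. ∎

**Proof of Corollary 2.** In the first case, $\gamma\xi\le(1-\varepsilon)R$ for some $\varepsilon>0$, and Step 1 above applies.

In the second case, choose $k$ with $2\gamma\lambda^2\bar\sigma^2\nu_k\Delta_k>1$. For large $M$ let
$$
f_M(s):=\gamma\nu_k(M-2)^2\big(1-2|s_{k-1}-1|-e^M|s_k-e^{-M}|\big)^+ .
$$
Then $f_M\le\gamma\xi$ and $\log(2+\operatorname{Lip}f_M)=O(M)$. Use the tree with $\theta\equiv1$ that moves only in period $k$, from $1$ to one of the values $e^{-M}$ and $M$. By (11),
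$$
p(\gamma\xi)\ge M^2\Big(\gamma\nu_k-\frac{1+\varepsilon}{2\lambda^2\bar\sigma^2\Delta_k}-o(1)\Big).
$$
For small $\varepsilon$, the right side tends to infinity with $M$. ∎

**Proof of Corollary 3.** We prove (11) for $(p^e,\Pi^e)$. The upper bound follows by taking the infimum over $q$.

For the lower bound, subtract a constant so that $f(1,\dots,1)=0$. Then $|\mathbb Ef|\le C\operatorname{Lip}f$ on every tree, and $p(f)\le\Pi(f)\le C\operatorname{Lip}f$.

By compactness of the unit sphere, there are $c_0>0$ and finitely many trees such that, for each $q$, one of them satisfies $\mathbb E\sum_i(c_i|q_i|-q_i\zeta_i)\ge c_0|q|_1$. Using these trees in (11), we find
$$
p(f_q)\ge c_0|q|_1-C(1+\operatorname{Lip}f)-C\log(2+\operatorname{Lip}f+|q|_1).
$$
This shows that $p^e(0)$ is finite. It also shows that the infimum defining $p^e(f)$ may be restricted to $|q|_1\le C(1+\operatorname{Lip}f)$. On that set, $\log(2+\operatorname{Lip}f_q)\le C\log(2+\operatorname{Lip}f)$, and the lower bound follows from (11). ∎

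### 4.5. Proof of Theorem 2

Take any tree and let $\delta=1/(2+\operatorname{Lip}f)$. Replace $Z_k$ by $Z_k':=(1-\delta)Z_k+\delta Z_0$. This changes $\mathbb Ef$ by at most $C$.

We have $Z_k'\ge Z_{k-1}'e^{-\alpha_k}$, where
$$
\alpha_k:=\log\frac{|Z'_{k-1}|_\infty}{\delta\min_iZ_0^i}\ge0 .
$$
Since $\mathbb EZ'_{k-1}=Z_0\in\Lambda$, we get $\mathbb E\alpha_k^2\le C(\log(1/\delta))^2$. Lemma 4, with a small $\lambda'$, gives a skeleton with $\mathbb EI\le C(\log(1/\delta))^2$. By Lemma 3,
$$
p(f)\ge\Pi(f)-C\big(\log(2+\operatorname{Lip}f)\big)^2 .
$$
Apply this to $\gamma f$, and use $p(0)\le0$ and Proposition 1. We obtain
$$
\Pi(f)-C\big(\log(2+\gamma\operatorname{Lip}f)\big)^2/\gamma\le\pi_\gamma(f)\le\pi(f)\le\Pi(f).
$$
Letting $\gamma\to\infty$ shows that $\pi(f)=\Pi(f)$, which completes the proof. ∎

### 4.6. Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Here $n=1$. Write $r:=\log\gamma$.

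*Step 1: the loss function.* The function $G$ is convex and Lipschitz. Let $e_i$ be the unit vectors, and set
$$
h^i:=\lim_{t\to\infty}\frac{G(te_i)}t,\qquad\hat G(z):=g(0)+h\cdot z,\qquad\Gamma:=\hat G-G,\qquad\hat\pi:=\max_\Lambda\hat G .
$$
The recession function of $G$ is sublinear and dominates $G-G(0)$, so $\Gamma\ge0$. The function $\Gamma$ is concave and Lipschitz, with $\Gamma(0)=0$ and $\Gamma(te_i)=o(t)$. Being nonnegative and concave on $\mathbb R^d_+$, it is nondecreasing.

A set $J$ belongs to $\mathcal J$ exactly when $\Gamma$ vanishes on the corresponding face. With $m(z):=\min_{J\in\mathcal J}\max_{j\in J}z^j$, we claim that
$$
c_1\min\{m(z),1\}\le\Gamma(z)\le C\,m(z) \tag{12}
$$
for some $c_1>0$. The upper bound holds because $\Gamma$ is Lipschitz.

For the lower bound, let $J_0:=\{j:z^j<m(z)\}$. By the definition of $m$, we have $J_0\notin\mathcal J$. So $\Gamma$ does not vanish identically on that face, and monotonicity and concavity give $\Gamma(\mathbf 1_{J_0^c})>0$. They also give
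$$
\Gamma(z)\ge\min\{m(z),1\}\,\Gamma(\mathbf 1_{J_0^c}),
$$
which proves (12).

*Step 2: the upper bound on $p$.* With capital $\hat\pi$, buy and hold the shares $h$. Since $G(S_T\theta)\ge g(S_T)$ for $\theta\in\Lambda$, the final liquidation value satisfies
$$
\min_{\theta\in\Lambda}\hat G(S_T\theta)\ge g(S_T)+c_2\min\{m(S_T),1\}
$$
for some $c_2>0$, by (12). Hence $\pi(g)\le\hat\pi$. By (1),
$$
p(\gamma g)\le\gamma\hat\pi+p\big(-c_2\gamma\min\{m(S_T),1\}\big). \tag{13}
$$

Fix $c'>\sigma_g$ and $\varepsilon\in(0,\frac12)$. For each $J\in\mathcal J$, choose a potential $(\varphi_J,u_J)$ with $u_J\in\mathcal U_J$ and constant less than $c'$. Apply Lemma 1 with common $\delta$ and $\eta$, and add the resulting strategies. Their sum $V$ satisfies
$$
C+\ell_T(V_T)\ge\max_{J\in\mathcal J}\exp\big(\eta(-u_J\cdot X_T-c'L^\delta_T)\big).
$$
Let $H:=-c_2\gamma\min\{m(S_T),1\}-\ell_T(V_T)$, so that $H\le C$. There are three cases.

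- If $m(S_T)>\gamma^{\varepsilon-1}$, then $H\le C-c_2\gamma^\varepsilon$.
- If $m(S_T)\le\gamma^{\varepsilon-1}$, then $-u_J\cdot X_T\ge(1-\varepsilon)r$ for some $J\in\mathcal J$. If moreover $c'L_T^\delta\le(1-2\varepsilon)r$, then $H\le C-\gamma^{\eta\varepsilon}$.
- Otherwise $c'L_T^\delta>(1-2\varepsilon)r$. By Lemma 2, this has probability at most $C\exp\big(-(1-2\varepsilon)^3r^2/(2Tc'^2)\big)$, uniformly over $\mathcal P$.

The first two cases are negligible compared with the third bound. Letting $\varepsilon\downarrow0$ and $c'\downarrow\sigma_g$, we deduce from (13) that
$$
\liminf_{\gamma\to\infty}\frac{\gamma\hat\pi-p(\gamma g)}{r^2}\ge\frac1{2T\sigma_g^2}. \tag{14}
$$

*Step 3: the lower bound on $p$.* Choose $J\in\mathcal J$ with $\sigma_J=\sigma_g$. Fix $0<c<\sigma_g$ and a small $\varepsilon>0$. We build a skeleton with $w=\varepsilon T$, starting from a maximizer $\theta_0$ of $\hat G$ on $\Lambda$.

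First run the leg of Lemma 5 for the time $(1-3\varepsilon)T$, and let $z$ be its terminal value. Let $E$ be the event that $z^j\le1/\gamma$ for all $j\in J$. Its probability tends to $1$. On $E$, remain at $z$. There $\Gamma(z)\le C/\gamma$ by (12).

On $E^c$, use the remaining time $\varepsilon T$ for a leg from Lemma 4. Its target $\zeta$ has conditionally independent coordinates. If $z^i\le1/\gamma$, set $\zeta^i=z^i$. Otherwise, let $\zeta^i$ take the values $1/\gamma$ and $M$, with mean $z^i$. Here $M$ is a constant exceeding the bound $e^{Cr}$ on the coordinates of $z$. This construction depends measurably on $z$. We may take $\alpha\le Cr$, so the conditional expected action is at most $Cr^2$, whatever the value of $M$.

For fixed $\gamma$, each coordinate of $\zeta$ equals $M$ with probability $O(1/M)$ as $M\to\infty$. Again there are three cases.

- If no coordinate equals $M$, then $\Gamma(\zeta)\le C/\gamma$.
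- If only the $i$-th does, then $\Gamma(\zeta)\le\Gamma(Me_i)+C/\gamma=o(M)$.
- Two or more coordinates equal $M$ with probability $O(M^{-2})$, and then $\Gamma(\zeta)\le CM$.

For large $M$, the skeleton therefore satisfies
$$
\mathbb E\,\Gamma(Z_T)\le\frac C\gamma,\qquad\mathbb EI\le\frac{r^2}{2c^2(1-3\varepsilon)T}+o(r^2).
$$
Its margin does not depend on $\gamma$. Choose $\theta_1$ measurably so that $g(Z_T/\theta_1)=G(Z_T)$. Since $\hat G$ is affine,
$$
\mathbb E\,g(Z_T/\theta_1)=\hat G(\theta_0)-\mathbb E\,\Gamma(Z_T)\ge\hat\pi-C/\gamma .
$$
Lemma 3 now gives
$$
p(\gamma g)\ge\gamma\hat\pi-\frac{(1+\varepsilon)\,r^2}{2c^2(1-3\varepsilon)T}-o(r^2).
$$
Let $\varepsilon\downarrow0$ and $c\uparrow\sigma_g$. Together with (14), this proves that
$$
\frac{\gamma\hat\pi-p(\gamma g)}{r^2}\longrightarrow\frac1{2T\sigma_g^2}.
$$
In particular $\pi_\gamma(g)\to\hat\pi$. Since $\pi_\gamma(g)\le\pi(g)\le\hat\pi$, we have $\pi(g)=\hat\pi$. As $p(0)$ is finite, the theorem follows. ∎

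**Proof of Proposition 2.** Let $y:=\mathbf 1_J/\lambda$. Both norms are monotone in the absolute values of the coordinates. So there is $q\ge0$, supported in $J$, with $\|q\|_*=1$ and $q\cdot y=\|y\|$.

Take $u:=qy/\|y\|\in\mathcal U_J$ and $\varphi(\theta):=-u\cdot\theta$. The gradient of $\psi$ with respect to $\log\theta$ is $u(\mathbf 1-\theta)$. Its coordinates are bounded in absolute value by those of $q/\|y\|$. Hence $\sigma_J\le1/\|y\|$.

Conversely, let $(\varphi,u)$ be a $c$-potential with $u\in\mathcal U_J$. The concave function $\varphi(\theta)+u\cdot\theta$ attains its minimum on $\Lambda$ at a vertex $\theta^*=\mathbf 1+s\lambda$, where $s\in\{-1,1\}^d$. For small $t>0$, the point $\theta_t:=\theta^*e^{-tsy}$ belongs to $\Lambda$, and
$$
ct\|y\|\ge\psi(\theta_t)-\psi(\theta^*)\ge u\cdot(\log\theta_t-\theta_t)-u\cdot(\log\theta^*-\theta^*)=t+o(t).
$$
Thus $c\ge1/\|y\|$. ∎

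## Appendix: Proof of Proposition 1

Set $\Psi_n(s_1,\dots,s_n,z):=f(s_1,\dots,s_n)$. For $k<n$ and $s=(s_1,\dots,s_k)$, let $\Psi_k(s,\cdot)$ be the concave envelope on $(0,\infty)^d$ of
$$
z\mapsto\sup_{\theta\in\Lambda}\Psi_{k+1}(s,z/\theta,z).
$$
By Carathéodory's theorem [21, Corollary 17.1.5],
$$
\Psi_k(s,z)=\sup\ \sum_{j=0}^dq_j\,\Psi_{k+1}(s,zy_j/\theta_j,zy_j).
$$
The supremum runs over probability weights $q_j$, points $\theta_j\in\Lambda$, and vectors $y_j\in(0,\infty)^d$ with $\sum_jq_jy_j=\mathbf 1$.

By induction, $\Psi_k$ is lower semicontinuous and satisfies growth bounds of the same form as $f$, with $z$ as an additional variable. Jensen's inequality gives $\Pi(f)\le\sup_\Lambda\Psi_0$. Choosing nearly optimal splittings node by node gives the reverse inequality, using trees with at most $d+1$ successors at each node.

Start from $v_{-1}:=(\Pi(f),0)$. Suppose that
$$
v_{k-1}\ge\Psi_k(S_{t_1},\dots,S_{t_k},\cdot)\quad\text{on }S_{t_k}\Lambda, \tag{15}
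$$
which holds for $k=0$. For $k<n$, Remark 1 allows us to trade at $t_k$ into a position $v_k$ that dominates $\Psi_k$ on the whole open orthant. The definition of $\Psi_k$ then yields (15) for $k+1$. For $k=n$, (15) says that $\ell_T(v_{n-1})\ge f$.

It remains to check admissibility. We have $\Psi_k\le v_k\le v_{k-1}$ on $S_{t_k}\Lambda$, and $\Lambda$ has nonempty interior. By induction, the coefficients of $v_k$ are bounded by $C\exp(C\max_{j\le k}|X_{t_j}|_\infty)$. The strategy that holds $v_k-v_{-1}$ from $t_k$ until the next trade is therefore admissible, and it has the required properties. ∎
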